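# The Worst-Case Loss of Optimal Partnership Contracts

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how far the optimal contract of a partnership can fall short of the first best. There are $n$ risk-neutral partners with unlimited liability, finitely many actions and finitely many outputs. The loss is measured at the best equilibrium, in units of the range of output. The worst-case loss is exactly $1-1/n$ if all output must be distributed, and exactly $(1-1/n)\,n^{-1/(n-1)}$ if output may be discarded. With two actions per partner, the constants are $(n-1)/(2n-1)$ and $(n-1)/(4n)$. With additively separable expected output, the worst-case loss is asymptotic to $1/\ln n$. A mediator who makes secret recommendations does not improve the general worst case under exact budget balance. With both a mediator and disposal, the worst-case loss is the least total variation distance between a standard exponential variable and a sum of $n$ arbitrarily dependent copies of it.

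## 1 Introduction

Partners who share a joint output and cannot observe each other's actions may be unable to reach efficiency (Holmström (1982)). Much is known about when this happens. Legros and Matsushima (1991) characterize the stochastic partnerships that sustain efficiency. Legros and Matthews (1993) and Williams and Radner (1995) find large classes in which the loss is zero or negligible, and Rahman and Obara (2010) enlarge these classes by adding a mediator. Cheng (2004) takes up the case where the loss is positive. He shows that it can pay to leave some output undistributed, and he uses duality to solve games with two partners, two actions and two outputs.

We ask how large the loss can be *after* the contract has been optimized, and how much of it disposal removes. Contracts may be nonlinear and asymmetric, and equilibria may be mixed. The table gives the supremum of the loss over finite $n$-person partnerships, as a fraction of the range of output.

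| Partnerships | All output distributed | Disposal allowed |
|---|---|---|
| Arbitrary | $\frac{n-1}{n}$ | $\frac{n-1}{n}\,n^{-1/(n-1)}$ |
| Two actions per partner | $\frac{n-1}{2n-1}$ | $\frac{n-1}{4n}$ |
| Additive expected output | $\lambda_n\sim 1/\ln n$ | $\sim 1/\ln n$ |
| Arbitrary, with a mediator | $\frac{n-1}{n}$ | $\Theta_n=1-(2+o(1))\frac{\ln n}{n}$ |

The constants $\lambda_n$ and $\Theta_n$ are defined in (8) and (12). Every entry is exact for each $n\ge2$, except the additive case with disposal, which we determine only asymptotically. For the first two rows we also find the exact constant under any cap on the amount discarded.

For two partners, disposal halves the worst-case loss, from $1/2$ to $1/4$. In Cheng's two-by-two-by-two games it lowers it from $1/3$ to $1/8$. With two actions each and disposal, a partnership of any size loses less than $1/4$. With three actions each, a large partnership can lose almost the whole range.

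We know of no earlier sharp bounds of this kind. Balmaceda, Balseiro, Correa and Stier-Moses (2016) bound the welfare loss that limited liability causes with one agent. Bachrach, Syrgkanis and Vojnović (2013) study sharing rules that can depend on individual contributions. Closest to us is Zuo (2026), who gives approximation guarantees for balanced linear contracts with concave homogeneous production, using the potential of the induced game. That potential also gives the elementary upper bound $1-1/n$. We go below this bound, and our lower bounds hold against all contracts. Linear contracts attain our unmediated bounds. This recalls Carroll (2015) and Dai and Toikka (2022), although here the technology is known when the contract is written. Babaioff, Nisan and Shaulker (2026) compare weak and exact budget balance in bilateral trade.

Section 2 defines the loss and gives an example. Section 3 treats arbitrary partnerships, Section 4 those with two actions, and Section 5 those without synergy. Section 6 uses duality to treat mediated contracts.

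## 2 Budget Constraints and the Loss

We use the model of Cheng (2004). Partner $i=1,\dots,n$, where $n\ge2$, chooses $a_i$ from a finite set $A_i$ at cost $v_i(a_i)$. The profile $a$ yields output $y_k$ with probability $\pi_k(a)$, for $k=1,\dots,K$. Write
$$E(a)=\sum_k\pi_k(a)y_k,\qquad V(a)=\sum_i v_i(a_i),\qquad W=E-V,\qquad W^*=\max_a W(a).$$
The functions $E,V,W$ extend to mixed profiles $\alpha$ by taking expectations. We normalize so that $y_k\in[0,1]$ and $\min v_i=0$.

A contract pays $s_{ik}\in\mathbb R$ to partner $i$ when output is $y_k$. Each partner maximizes expected payment minus cost. For $\beta\in[0,\infty]$, the contract is *$\beta$-feasible* if
$$0\le y_k-\sum_i s_{ik}\le\beta\quad\text{for all }k. \tag{1}$$
The middle term is the waste. Thus $\beta=0$ is the exact budget constraint, and $\beta=\infty$ is Cheng's weak one. Throughout,
$$\gamma=\min\{\beta,n-1\}.$$

The *value* of a contract and one of its Nash equilibria $\alpha$ is the partners' total payoff, which is $W(\alpha)$ minus expected waste. Let $m_\beta$ be the supremum of the value over $\beta$-feasible contracts and their equilibria. In Cheng's notation, $m_\infty=\sup_\alpha m(\alpha)$. The *loss* is $W^*-m_\beta$.

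Our upper bounds use *linear contracts*
$$s_{ik}=b_iy_k+\frac{1-B}{n},\qquad B=\sum_i b_i .$$
Under such a contract, partner $i$ maximizes $b_iE-v_i$, and the waste is $(B-1)(1-y_k)$. The contract is $\beta$-feasible if $1\le B\le1+\beta$, and its value is
$$W-(B-1)(1-E)=1-V-B(1-E). \tag{2}$$

Our lower bounds use only the outputs $0$ and $1$, so that $E$ is the probability of success. Every contract then has slopes $b_i$, equal to the payment after success minus the payment after failure. The waste after failure exceeds the waste after success by $B-1$. Hence every $\beta$-feasible contract satisfies
$$B\le1+\beta,\qquad \text{value}\le W-(B-1)^+(1-E). \tag{3}$$

**Example 1** Each of two partners can shirk, or work at cost $1/4$. The probability of success is $5/8$ if both work, $1/4$ if one works, and $0$ otherwise. If they work with probabilities $p_1,p_2$, then $W=p_1p_2/8$, so $W^*=1/8$.

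Working raises the probability of success by at most $3/8$. Hence $p_1p_2>0$ requires $b_1,b_2\ge2/3$. The expected waste is then at least $\frac13\cdot\frac38=\frac18$. No contract has positive value, and the loss is $1/8$.

Example 1 of Cheng (2004) has normalized loss $1/18$ under the weak constraint. Theorem 4 will show that $1/8$ is the maximum for games of this size.

## 3 Arbitrary Partnerships

**Theorem 2** *For $n\ge2$ and $\beta\in[0,\infty]$, the supremum of $W^*-m_\beta$ over all $n$-person partnerships is*
$$\Lambda_n(\beta)=\frac{n-1}{n}\,(1+\gamma)^{-1/(n-1)}.$$
*In every partnership, some $\beta$-feasible linear contract with equal slopes has a pure equilibrium of value at least $W^*-\Lambda_n(\beta)$.*

**Proof.** *Upper bound.* Let $\bar b=(1+\gamma)/n\le1$, and give every partner the same slope $b\in[1/n,\bar b]$. Any pure profile $a^b$ that maximizes $bE-V$ is an equilibrium. The pairs $(b,a^b)$ form a compact set. Let $m$ be the largest value among them, and put
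$$\Psi(b)=\max_a\big[1-V(a)-b(1-E(a))\big]-m .$$
This function is continuous, nonincreasing and piecewise linear, and $\Psi(1)=W^*-m$. Away from its kinks, $\Psi'(b)=-(1-E(a^b))$.

By (2), $1-V(a^b)-nb(1-E(a^b))\le m$. Equivalently,
$$\Psi(b)\le(n-1)\,b\,(1-E(a^b))\quad\text{for } b\in[1/n,\bar b]. \tag{4}$$
At $b=1/n$ this gives $\Psi(1/n)\le(n-1)/n$. Away from the kinks, (4) says that $\Psi+(n-1)b\Psi'\le0$, so $b^{1/(n-1)}\Psi(b)$ is nonincreasing on $[1/n,\bar b]$. Therefore
$$W^*-m=\Psi(1)\le\Psi(\bar b)\le(n\bar b)^{-1/(n-1)}\Psi(1/n)\le\Lambda_n(\beta).$$

*Lower bound.* Let $z_0=1-(1+\gamma)^{-1/(n-1)}$, and define
$$\phi(z)=1-(1-z)^n\quad\text{on }[0,z_0].$$
If $\beta\ge n-1$, put $\bar z=z_0$, so that $\phi(\bar z)<1$. If $\beta<n-1$, continue $\phi$ along its tangent, which has slope $n/(1+\beta)$, until it reaches $1$ at $\bar z=z_0+(1-z_0)/n$. In both cases $\phi$ is differentiable, concave and strictly increasing on $[0,\bar z]$, and
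$$\phi(\bar z)-\bar z=(1-z_0)(1-1/n)=\Lambda_n(\beta).$$

Fix $\varepsilon>0$. Let partner $i$ choose $x_i\in[0,\bar z]$ at cost $(1+\varepsilon)x_i/n$. The probability of success is $\phi(G)$, where $G=(x_1\cdots x_n)^{1/n}$. Choosing $x_i=\bar z$ for all $i$ gives $W\ge\Lambda_n(\beta)-\varepsilon$.

We claim that if $B\le 1+\beta$, every mixed equilibrium of this continuous game satisfies
$$W-(B-1)^+(1-E)\le0. \tag{5}$$
This is clear if some partner chooses $0$ with probability one. Suppose that nobody does. Then every $b_i$ is positive, since otherwise $0$ would be strictly dominant. By independence, $\prod_{j\ne i}x_j>0$ with positive probability, so partner $i$'s expected payoff is strictly concave in $x_i$. The equilibrium is therefore pure, with all $x_i>0$.

A small reduction of $x_i$ is not profitable, so $b_i\phi'(G)G\ge(1+\varepsilon)x_i$. Summing over $i$ and using $\sum_i x_i\ge nG$, we get
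$$B\phi'(G)>n.$$
If $G>z_0$, this says $B>1+\beta$, which is excluded. Hence $G\le z_0$ and $B(1-G)^{n-1}>1$. Since $V\ge G$, the left side of (5) is at most $1-G-B(1-G)^n<0$. The claim follows.

Now restrict actions to the grid $\{0,\bar z/N,\dots,\bar z\}$. Suppose that for some $\delta>0$ and infinitely many $N$, a $\beta$-feasible contract has an equilibrium of value at least $\delta$. Its slopes are positive, as above. They are also bounded uniformly in $N$: by (3), $B\le n$ if $\beta<n-1$, and $(B-1)(1-\phi(\bar z))\le1$ otherwise.

Along a subsequence, the slopes converge and the strategies converge weakly. Payoffs are continuous in slopes and actions, and the grids become dense. The limit is thus an equilibrium of the continuous game, and by (3) it makes the left side of (5) at least $\delta$. This is a contradiction. Hence $\limsup_N m_\beta\le0$ for the grid games, while $W^*\ge\Lambda_n(\beta)-\varepsilon$. ■

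In the game just constructed, a proportional cut in effort has the same effect on output whoever makes it. Such deviations are unidentifiable in Cheng's sense. The function $\phi$ is chosen so that the waste needed to deter them absorbs the surplus at every level of effort up to $z_0$.

## 4 Games with Two Actions

Suppose that each partner has at most two actions. We allow any number of outputs and make no monotonicity assumption.

Fix an efficient pure profile $a^*$, and let $c_i=v_i(a_i^*)$ and $J=\{i:c_i>0\}$. If $|J|\le1$, give slope $1$ to the member of $J$, or to anyone if $J$ is empty, and slope $0$ to the rest. This implements $a^*$ without loss. So assume $|J|\ge2$.

Partners outside $J$ will receive slope $0$ and play $a_i^*$. A partner in $J$ either works at cost $c_i$ or shirks at cost $0$. Let $p\in[0,1]^J$ list the probabilities of work, so that $a^*$ is $p=\mathbf 1$. The marginal product $r_i(p)=\partial E/\partial p_i$ does not depend on $p_i$. Efficiency gives $r_i(\mathbf 1)\ge c_i>0$.

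A partner with zero marginal product can absorb any imbalance in the budget. The next lemma uses this fact. The idea of using mixed strategies to restore balance goes back to Legros and Matthews (1993).

**Lemma 3** *If $r_j(p)=0$ for some $j\in J$, then some linear contract with $B=1$ has an equilibrium of value at least $W(p)$.*

**Proof.** Set $p_j=0$. Then, as long as some $i$ has $p_i>0$ and $r_i(p)=0$, choose one such $i$ and set $p_i=0$. No step changes $E$ or raises $V$, and the process stops.

At the final profile, the partner treated last shirks and has zero marginal product. She is therefore best responding whatever her slope. Give any other $i\in J$ the slope $c_i/r_i$ if $r_i\ne0$, which makes her indifferent. If $r_i=0$, she is shirking, and we give her slope $0$. Finally, choose the slope of the partner treated last so that $B=1$. ■

**Theorem 4** *For $n\ge2$ and $\beta\in[0,\infty]$, the supremum of $W^*-m_\beta$ over $n$-person partnerships with at most two actions per partner is*
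$$\max\left\{\frac{n-1}{4n},\ \frac{n-1-\gamma}{2n-1+(n-1)\gamma}\right\}. \tag{6}$$
*The upper bound holds with linear contracts.*

**Proof.** *Upper bound.* Let $m$ be the supremum of the value over $\beta$-feasible linear contracts. Suppose that $\ell=W^*-m>0$, and put $C=\sum_i c_i$. We first show that
$$E(\mathbf 1)\ge C+\ell,\qquad r_i(\mathbf 1)\ge c_i+\ell\quad\text{for } i\in J. \tag{7}$$

Give one partner slope $1$ and the others slope $0$. Let the others take costless actions, and let her best respond. The value is nonnegative, so $W^*\ge\ell$. This is the first inequality.

For the second, let $p^i$ be the profile at which $i$ is the only member of $J$ who shirks. Since $W^*-W(p^i)=r_i(\mathbf 1)-c_i$, it suffices to prove $m\ge W(p^i)$. On the segment from $\mathbf 1$ to $p^i$, the function $W$ is affine and at least $W(p^i)$. If some $r_j$ vanishes on this segment, Lemma 3 applies. Otherwise all $r_j(p^i)$ are positive, by continuity. Give each $j\in J\setminus\{i\}$ the slope $\max\{1,c_j/r_j(p^i)\}$, and choose $b_i$ so that $B=1$. Then $b_i\le0$, and $p^i$ is an equilibrium. This proves (7).

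By (7), $a^*$ is an equilibrium whenever $b_i\ge c_i/(c_i+\ell)$ for all $i\in J$. By concavity,
$$\sum_{i=1}^n\frac{c_i}{c_i+\ell}\le B_0,\qquad\text{where } B_0=\frac{nC}{C+n\ell}.$$
So $a^*$ can be implemented with any total slope $B\ge B_0$. Since $\ell>0$, we must have $B_0>1$.

If $B_0\le1+\beta$, then (2) and (7) give $\ell\le(B_0-1)(1-C-\ell)$. Multiplying by $C+n\ell$ and cancelling terms, we obtain
$$n\ell\le(n-1)\,C(1-C)\le\frac{n-1}{4}.$$
If $B_0>1+\beta$, then $\beta=\gamma<n-1$ and $(n-1-\gamma)C>n(1+\gamma)\ell$. Since $C\le1-\ell$ by (7), $\ell$ is less than the second term of (6).

*Lower bound.* Take any $C,\ell>0$ with $C+\ell\le1$. Let work cost $C/n$ for each partner, and let the probability of success be
$$E(p)=\frac Cn\sum_i p_i+\ell\prod_i p_i .$$
Then $W=\ell\prod_i p_i$ and $W^*=\ell$. A positive value requires all $p_i>0$. Since $0<r_i\le C/n+\ell$, it therefore requires $B\ge B_0$.

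Take $C=1/2$ and $\ell=(n-1)/(4n)$. When $B\ge B_0$, the expected waste is at least
$$(B_0-1)(1-C-\ell)=\frac{n-1}{n+1}\cdot\frac{n+1}{4n}=\ell,$$
so no value is positive. Alternatively, take any positive $\ell$ below the second term of (6), and $C=1-\ell$. Then $B_0>1+\beta$, and again no value is positive. In both cases the loss is at least $\ell$. ■

The bound (6) stays below $1/2$ for every $n$. A third action removes any such bound.

**Proposition 5** *For every $n\ge2$, some partnership with three actions per partner has $W^*-m_\infty\ge1-3/\sqrt n$.*

**Proof.** Let $t=n^{-1/2}$. A partner can be absent at cost $0$, be present at cost $n^{-2}$, or work at cost $n^{-2}+t(1-t)/n$. Success is impossible if anyone is absent. Otherwise its probability is $(1-t)/n$ times the number who work. If all work, $W=1-2t$.

If some $b_i\le0$, that partner is absent, and the value is at most $0$. So let all slopes be positive, and suppose that $j$ partners work with positive probability. Comparing work with presence shows that each of them has $b_i\ge t$. Thus $B\ge jt$. Also $E\le jt^2$ and $1-E\ge t$. By (3), the value is at most $jt^2-(jt-1)t=t$. ■

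## 5 Games without Synergy

Say that a partnership has *no synergy* if $E(a)=\sum_iE_i(a_i)$ for some functions $E_i$. For two-by-two-by-two games, this is Cheng's condition $\Pi=0$. Action sets are again arbitrary finite sets. Costly actions may lower output, so a partner with a negative slope may be tempted to sabotage.

Let $\rho_n$ be the largest solution $\rho\ge1$ of the first equation below, and define $\lambda_n$ by the second:
$$n\rho\ln\rho=(\rho-1)(n-1+\rho),\qquad \lambda_n=\frac{(n-1)\rho_n}{(n-1+\rho_n)^2}. \tag{8}$$
At $\rho=n-1$, the left side of the first equation is at least the right side, because $\ln\rho\ge2(\rho-1)/(\rho+1)$. For large $\rho$ it is smaller. Hence $\rho_n\ge n-1$. We have $\rho_2=1$ and $\lambda_2=1/4$.

For $n\ge3$, the number $(n-1)/(n\lambda_n)$ is the constant that Vovk and Wang (2020) obtain for the harmonic mean of $n$ dependent p-values. They prove that it is asymptotic to $\ln n$, so $\lambda_n\sim1/\ln n$.

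We need the coupling behind their constant, which comes from Wang, Peng and Yang (2013). It rests on the following theorem of Wang and Wang (2011). If a distribution has a monotone density on $[x',x'']$, and its mean is at distance at least $(x''-x')/n$ from both endpoints, then there are $n$ random variables with this distribution whose sum is constant.

**Lemma 6** *There are random variables $X_1,\dots,X_n\ge0$ with $\sum_iX_i=n-1$ and $\Pr(X_i>x)\le\lambda_n/x$ for all $i$ and all $x>0$.*

**Proof.** It suffices to couple uniform variables $U_i$ on $(0,1)$ so that $\sum_i\lambda_n/U_i\ge n-1$. We can then scale the variables $\lambda_n/U_i$ down until their sum is $n-1$. Write $\rho=\rho_n$ and $u_0=1/(n-1+\rho)$, so that $\lambda_n=(n-1)\rho u_0^2$.

With probability $nu_0$, draw $u$ uniformly from $(0,u_0)$. Set $U_i=u$ for one uniformly chosen $i$, and $U_j=1-(n-1)u$ for the others. The sum $\sum_i\lambda_n/U_i$ decreases in $u$ for $u\le1/(2n-2)$, and $u_0\le1/(2n-2)$. At $u=u_0$ the sum equals $n-1$.

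With the remaining probability $(\rho-1)u_0$, let each $U_i$ be uniform on $[u_0,\rho u_0]$. Then $\lambda_n/U_i$ has a decreasing density on $[x',x'']=[(n-1)u_0,(n-1)\rho u_0]$. By (8), its mean is $(n-1)/n=x'+(x''-x')/n$. The quoted theorem couples these variables with sum $n-1$.

Over the two cases together, each $U_i$ is uniform on $(0,1)$. ■

**Theorem 7** *Over $n$-person partnerships without synergy, the supremum of $W^*-m_0$ is $\lambda_n$. For every $\beta$, the supremum of $W^*-m_\beta$ lies between*
$$\frac{n\ln\rho_n}{1+n\ln\rho_n}\,\lambda_n\quad\text{and}\quad\lambda_n .$$
*In particular, it is asymptotic to $1/\ln n$.*

**Proof.** *Upper bound.* Use the linear contract with slopes $b_i=1-X_i$, where the $X_i$ come from Lemma 6. These slopes sum to $1$.

Under slope $1-x$, let partner $i$ maximize $(1-x)E_i-v_i$, breaking ties toward larger $E_i$. As $x$ rises from $0$, her chosen $E_i$ falls in finitely many steps. Suppose it falls by $d_{ij}$ just after $x_{ij}\ge0$. Indifference at $x_{ij}$ implies that $E_i-v_i$ falls by $x_{ij}d_{ij}$. Her choice at $x=0$ is efficient. The expected loss is therefore
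$$\sum_{i,j}x_{ij}d_{ij}\Pr(X_i>x_{ij})\le\lambda_n\sum_i(\max E_i-\min E_i)=\lambda_n(\max E-\min E)\le\lambda_n .$$
Some realization of the slopes does at least as well as this average.

*Lower bound.* Fix $\rho>1$, and let $x'=(n-1)/(n-1+\rho)$ and $x''=\rho x'$. Note that $n-1-nx'=x''-x'$. Each partner chooses $x_i$ from a grid in $[x',x'']$ that contains both endpoints and has mesh at most $\delta$. For $0<\kappa\le1/(n\ln\rho)$, let
$$E_i(x)=\kappa\ln(x''/x),\qquad v_i(x)=\kappa(x-\ln x)+\text{constant},$$
and let $\sum_iE_i(x_i)$ be the probability of success. Then $W^*-W=\kappa\sum_i(x_i-x')$.

Write the slopes of an arbitrary contract as $b_i=1-X_i$. Up to a constant, partner $i$'s payoff is $\kappa(X_i\ln x_i-x_i)$. Every best response thus satisfies $x_i\ge\min\{X_i,x''\}-\delta$.

If some $X_i\ge x''$, then $\sum_i(x_i-x')\ge x''-x'-\delta$. Otherwise this sum is at least $n-B-nx'-n\delta$. In both cases, every equilibrium satisfies
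$$W^*-W\ge\kappa\big[x''-x'-(B-1)^+-n\delta\big]. \tag{9}$$

For $\beta=0$ we have $B=1$. Take $\kappa=1/(n\ln\rho)$ and let $\delta\to0$. The bound tends to
$$\frac{(n-1)(\rho-1)}{(n-1+\rho)\,n\ln\rho}.$$
For $n\ge3$ this equals $\lambda_n$ at $\rho=\rho_n$. For $n=2$ it tends to $\lambda_2$ as $\rho\downarrow1$.

For general $\beta$, the stated lower bound is trivial when $n=2$. For $n\ge3$, take $\rho=\rho_n$ and $\kappa=1/(1+n\ln\rho_n)$. Then $1-E\ge\kappa$, so the expected waste is at least $\kappa(B-1)^+$. Add this to (9) and let $\delta\to0$. ■

## 6 Duality and Mediated Contracts

Following Rahman and Obara (2010), let a mediator draw a profile $a$ from a distribution $\mu$ and privately recommend $a_i$ to partner $i$. Payments $s_{ik}(a)$ may depend on all the recommendations. Obedience must be an equilibrium, and the budget constraint must hold for every $a$ and $k$. Let $M_0$ and $M_\infty$ be the suprema of the value under the exact and the weak constraint. Ordinary contracts are a special case, so $M_0\ge m_0$ and $M_\infty\ge m_\infty$.

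We need a mediated form of Cheng's duality theorem. A *generator* on $A_i$ is a matrix $Q_i$ with nonnegative off-diagonal entries and zero row sums. It acts on functions of the profile through the $i$-th coordinate:
$$(Q_if)(a)=\sum_{a_i'\neq a_i}Q_i(a_i,a_i')\,[f(a_i',a_{-i})-f(a)].$$
Each row of $I-Q_i$ is an extended deviation strategy in Cheng's sense. Call $Q=(Q_1,\dots,Q_n)$ *unidentifiable* if there is $\eta\ge0$ with
$$(I-Q_i)\pi_k=\eta_k\quad\text{for all } i,k. \tag{10}$$
Each $\eta(a)$ is then a probability vector. Put
$$D(Q)=\max_a\Big[\sum_k\eta_k(a)y_k-\sum_i\big((I-Q_i)v_i\big)(a_i)\Big].$$

Call an action $a_i$ *redundant* if some mixture $\alpha_i$ of partner $i$'s other actions satisfies $v_i(\alpha_i)\le v_i(a_i)$ and $\pi(\alpha_i,a_{-i})=\pi(a_i,a_{-i})$ for all $a_{-i}$. The next lemma adapts the arguments of Cheng and of Rahman and Obara.

**Lemma 8** *Every unidentifiable $Q$ satisfies $M_\infty\le D(Q)$. If no action is redundant, equality holds for some unidentifiable $Q$.*

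**Proof.** Put $z_{ik}(a)=\mu(a)s_{ik}(a)$. The value is
$$\sum_a\Big[\sum_{i,k}\pi_k(a)z_{ik}(a)-\mu(a)V(a)\Big].$$
The budget constraints are $\sum_iz_{ik}(a)\le\mu(a)y_k$. Obedience requires, for all $i$ and all $a_i'\ne a_i$,
$$\sum_{a_{-i}}\Big\{\sum_k[\pi_k(a)-\pi_k(a_i',a_{-i})]z_{ik}(a)+\mu(a)[v_i(a_i')-v_i(a_i)]\Big\}\ge0. \tag{11}$$
Treat this as a linear program in a probability vector $\mu$ and free variables $z$. It is feasible and bounded above by $W^*$, and its optimum is at least $M_\infty$.

Attach multipliers $\eta_k(a)$ to the budget constraints and $Q_i(a_i,a_i')$ to (11). The Lagrangian is
$$\sum_{a,i,k}z_{ik}(a)\big[(I-Q_i)\pi_k-\eta_k\big](a)+\sum_a\mu(a)\Big[\sum_k\eta_k(a)y_k-\sum_i\big((I-Q_i)v_i\big)(a_i)\Big].$$
By linear programming duality, the optimum is the minimum of $D(Q)$ subject to (10). This proves the first claim.

A feasible point at which $\mu$ has full support comes from a mediated contract. If one such point exists, mixing it with an optimal point shows that the optimum equals $M_\infty$.

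Take $\mu$ uniform. For fixed $i$ and $a_i$, the inequalities (11) involve only the variables $z_{ik}(a_i,\cdot)$. By Farkas' lemma, they are solvable unless some mixture of the actions $a_i'$ cancels all coefficients of $z$ and costs less than $a_i$. That would make $a_i$ redundant. So (11) has a solution. Subtracting a large constant from every $z_{ik}(a)$ preserves (11) and satisfies the budget constraints. ■

Write $d_{TV}(X,Y)=\sup_F|\Pr(X\in F)-\Pr(Y\in F)|$. Define
$$\Theta_n=\inf\ d_{TV}(T_1,\ T_1+\dots+T_n), \tag{12}$$
where the infimum is over all joint distributions under which each $T_i$ is exponential with mean one.

**Theorem 9** *The supremum of $W^*-M_\infty$ over all $n$-person partnerships is $\Theta_n$.*

The proof reads $Q_i$ as a Markov chain of deviations. Running this chain for an exponential time inverts $I-Q_i$. Unidentifiability makes expected output depend only on the total time for which the partners' chains have run. Bergemann, Cai, Wang, Wu and Xu (2026) also use a Markov process in a duality argument, to bound second-best gains from trade.

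**Proof.** *Upper bound.* Deleting a redundant action leaves $W^*$ unchanged, and a contract that is obedient in the smaller game is obedient in the larger one. We may therefore assume that no action is redundant.

Take $Q$ with $D(Q)=M_\infty$, and put $h=\sum_k\eta_ky_k$ and $u_i=(I-Q_i)v_i$. Then $0\le h\le1$, $h=(I-Q_i)E$ for every $i$, and
$$h(a)-\sum_iu_i(a_i)\le M_\infty\quad\text{for all }a. \tag{13}$$

The operators $Q_i$ commute, because they act on different coordinates. Also $Q_iE=Q_1E$ by (10). Hence
$$Q_ih=(I-Q_1)Q_iE=(I-Q_1)Q_1E=Q_1h.$$
It follows that $e^{t(Q_i-Q_1)}h=h$ for all $t$, and so
$$e^{t_1Q_1+\dots+t_nQ_n}h=e^{(t_1+\dots+t_n)Q_1}h .$$

Let $a^*$ be efficient, and put $H(t)=(e^{tQ_1}h)(a^*)\in[0,1]$. For $t_i\ge0$, the matrix $e^{\sum_it_iQ_i}$ is stochastic. Applying it to (13) and evaluating at $a^*$ gives
$$H(t_1+\dots+t_n)-\sum_i(e^{t_iQ_i}u_i)(a_i^*)\le M_\infty .$$

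Substitute $t_i=T_i$ for any coupling allowed in (12), and take expectations. Since $\int_0^\infty e^{-t}e^{tQ_i}dt=(I-Q_i)^{-1}$, the $i$-th term of the sum has expectation $v_i(a_i^*)$. For the same reason, $\mathbb E H(T_1)=E(a^*)$. Therefore
$$W^*-M_\infty\le\mathbb EH(T_1)-\mathbb EH(T_1+\dots+T_n)\le d_{TV}(T_1,T_1+\dots+T_n).$$

*Lower bound.* Take a positive integer $L$, and let $N=L^2$ and $A_i=\{0,\dots,N\}$. Put $\sigma(a)=\min\{\sum_ia_i,N\}$. Let every $Q_i$ be the generator $Q_0$ that moves $j$ to $j+1$ at rate $L$ for $j<N$. For any function $F$ on $\{0,\dots,N\}$,
$$Q_i(F\circ\sigma)=(Q_0F)\circ\sigma . \tag{14}$$
The matrix $R=(I-Q_0)^{-1}$ is stochastic. Its row at $0$ is the distribution $\nu$ with $\nu(\{j,\dots,N\})=(L/(L+1))^j$.

Let $d_L$ be the least total variation distance between $\nu$ and the law of $\sigma(a)$, over all distributions $P$ of $a$ whose marginals are all $\nu$. By the minimax theorem,
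$$d_L=\max_{0\le H\le1}\Big[\mathbb E_\nu H-\max_P\mathbb E_PH(\sigma)\Big].$$
Fix a maximizing $H$. Duality for the inner linear program gives functions $u_i$ such that
$$H(\sigma(a))\le\sum_iu_i(a_i)\ \text{ for all }a,\qquad \mathbb E_\nu H-\sum_i\mathbb E_\nu u_i=d_L .$$

Consider the partnership with success probability $E=(RH)\circ\sigma$ and costs $v_i=Ru_i$. Normalizing these costs would not change the loss. By (14), $(I-Q_i)E=H\circ\sigma\in[0,1]$ for all $i$. So $Q$ is unidentifiable and $D(Q)\le0$. Lemma 8 gives $M_\infty\le0$, while $W(0,\dots,0)=d_L$. The loss is thus at least $d_L$.

Finally, let $L\to\infty$ and draw $a$ from a distribution attaining $d_L$. Each $a_i/L$ converges in law to an exponential with mean one. By tightness, along a subsequence $a/L$ converges in law to a coupling $(T_1,\dots,T_n)$, and $\sigma(a)/L$ converges in law to $\sum_iT_i$. Total variation distance is lower semicontinuous under weak convergence. Hence $\limsup_Ld_L\ge\Theta_n$. ■

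The coupling $T_1=\dots=T_n$ gives the distance $\max_{t\ge0}(e^{-t/n}-e^{-t})$. This equals $\Lambda_n(\infty)$, the unmediated constant of Theorem 2. In the worst case, the mediator's contribution is thus the freedom to choose another coupling. We do not have a closed form for $\Theta_n$, but we can find its rate.

**Proposition 10** *As $n\to\infty$, $1-\Theta_n\sim 2\ln n/n$.*

**Proof.** Let $w=\ln n$ and $H(t)=\min\{1,(2w-t)^+/w\}$. Since $H=1$ on $[0,w]$, we have $\mathbb EH(T_1)\ge1-1/n$. For any coupling,
$$\mathbb EH\Big(\sum_iT_i\Big)\le\frac1w\sum_i\mathbb E\Big(\frac{2w}{n}-T_i\Big)^+\le\frac{n}{2w}\Big(\frac{2w}{n}\Big)^2=\frac{2w}{n}.$$
Hence $1-\Theta_n\le(1+2\ln n)/n$.

For the converse, choose an integer $j\sim n/\ln n$ with $n-j$ even, and let $\tau=2\ln j/(n+j)$. The exponential law is a mixture that puts weight $\tau e^{-\tau}$ on the uniform law on $[0,\tau]$. With this probability, draw $U$ uniformly from $[0,\tau]$. Set $(n+j)/2$ of the $T_i$ equal to $U$, and the rest equal to $\tau-U$. Otherwise draw the $T_i$ from the other component of the mixture.

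On the first event, the sum is uniform on an interval of length $j\tau$ that ends at $\ln j$. This event contributes density $e^{-\tau}/j$ on that interval, which is below the exponential density there. The two laws therefore share mass at least $\tau e^{-\tau}\sim2\ln n/n$. ■

Without disposal, the mediator does not improve the worst case.

**Proposition 11** *The supremum of $W^*-M_0$ over all $n$-person partnerships is $(n-1)/n$.*

**Proof.** The upper bound follows from Theorem 2. For the lower bound, let $A_i=\{0,\dots,N\}$ and define $\sigma$ as above. Fix $\theta\in(0,1)$ and $c>(1-\theta)/(n(1-\theta^n))$. Let the probability of success be $\theta^{\sigma(a)}-\theta^N$, and let $v_i(a_i)=c(\theta^{na_i}-\theta^{nN})$.

Sum the obedience constraints for the deviations $a_i\to a_i+1$ over all partners and all recommendations $a_i<N$. Exact balance makes the slopes sum to $1$ at each $a$. We obtain
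$$\sum_a\mu(a)\Big[(1-\theta)\theta^{\sigma(a)}\mathbf 1_{\sigma(a)<N}-c(1-\theta^n)\sum_i\theta^{na_i}\mathbf 1_{a_i<N}\Big]\ge0 .$$
The bracket is nonpositive when $\sigma(a)=N$. It is negative when $\sigma(a)<N$, because the inequality of arithmetic and geometric means gives $\sum_i\theta^{na_i}\ge n\theta^{\sigma(a)}$. Hence $\sigma=N$ with probability one, and $M_0\le0$.

On the other hand, $W^*\ge1-\theta^N-nc$. Let $N\to\infty$, then let $c$ fall to its lower limit, and then let $\theta\to1$. The bound tends to $1-1/n$. ■

**Remark 12** By Theorem 2, a first-best surplus arbitrarily close to $1-1/n$ of the output range can be lost under exact balance, and by Proposition 11 a mediator does not change this. The gap $1/n$ between the worst-case loss and the whole range widens to $(1+o(1))\ln n/n$ with disposal. It widens to $(2+o(1))\ln n/n$ with disposal and a mediator.
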